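\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Which growing networks want to be broken?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It has been conjectured that networks acquire communities because they grow by
local rules. We study networks grown by an \emph{arbitrary} rule, in which each
new node brings a bounded number of links, at least two, and no link is deleted.
The Bernoulli stochastic block model splits every such network that is large
enough. The degree-corrected model, with a histogram prior on the degrees,
splits it with a log-evidence at least linear in its size, unless the limiting
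degree law has infinite variance, a cumulative tail $O(k^{-2})$, and no mass at
the smallest allowed degree. It splits the Barab\'asi--Albert network, so
locality is not necessary. Our main result concerns exactly $c$ links per node
and the degree-corrected model with overlapping blocks. For every degree law of
mean $2c$ we determine the smallest log-evidence per node that any growth
history can have. For $c\ge2$ it vanishes at one law only,
$p_k=2c(c-1)/[k(k-1)(k-2)]$ for $k>c$, and there are grown networks with this law
whose log-evidence is sublinear. For $c=1$ the exceptional law is that of the
plain cycle.
\end{abstract}

\maketitle

% ======================================================================
\section{Introduction}
% ======================================================================

The stochastic block model (SBM)~\cite{holland} and its
degree-corrected~\cite{karrer,peixoto17} and overlapping~\cite{ball,peixoto15}
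versions give a precise meaning to the statement that a network has communities:
some division into blocks has a larger Bayesian evidence than no division.
A network can pass this test even though its nodes were created alike. Triadic
closure is a well-known cause~\cite{bianconi,peixoto22}.

Vazquez~\cite{vazquez25} defined the Ramsey community number $r_\kappa$ as the
size at which a network model passes the test almost certainly. His simulations
gave finite values for several local growth rules, but not for the nonlocal
Barab\'asi--Albert rule~\cite{ba}. He conjectured that local rules produce
communities, and read the contrast as an indication that local structure is
necessary. Exact calculations followed for the ring lattice
$C_n(1,\dots,c)$~\cite{ring} and for deterministic hierarchical
networks~\cite{pseudofractal,rg}. The balanced cut of the ring is rejected for
$c=1$, and accepted for $c=2$ beyond a few tens of nodes. Each of these
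calculations treats one explicit family of graphs.

A ring opened at one seam is itself a grown network, in which each node links to
its $c$ predecessors. The parameter $c$ is thus both an interaction range and a
number of links per new node. In this paper we keep only the second meaning. We
let each new node choose its neighbours in any way, even adversarially, and ask
which networks can avoid being split.

Very few can. For the Bernoulli SBM of Ref.~\cite{ring}, no large network with
$c\ge2$ avoids it. For the degree-corrected SBM, a power-law network can have
sublinear log-evidence only if its degree exponent is 3, and the
Barab\'asi--Albert network is split although it has that exponent. For the
overlapping SBM we solve the problem exactly. The least log-evidence per node is
an explicit functional $\Phi_c(p)$ of the degree law $p$, and its only zero is
\begin{equation}
p^*_k=\frac{2c(c-1)}{k(k-1)(k-2)}\quad(k\ge c+1)\quad\text{for }c\ge2,
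\qquad\qquad p^*_2=1\quad\text{for }c=1 .
\label{eq:pstar}
\end{equation}
The plain cycle therefore belongs to a family with one degree law for each $c$,
whose other members are scale free.

It has long been known that particular growth models differ from static random
graphs through their degree correlations~\cite{callaway,krapivsky}. The easier
cases of Theorem~\ref{thm:dc} exploit the same effect. The first-moment count
that expresses the evidence also underlies the entropy inequalities for random
regular graphs~\cite{bbs}. Our encoding of growth histories is in the spirit of
Pr\"ufer codes and parking functions~\cite{konheim}. Finally, $p^*$ is the law
for which the fixed-point equation of the $(c+1)$-core of a random
graph~\cite{janson} holds identically. Keeping a peeling process critical at all
times is the idea behind Luby's ideal soliton distribution~\cite{luby}, whose
infinite version is the excess-degree law of $p^*$ for $c=2$.

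Section~\ref{sec:model} defines the networks and the detection rules, and
Sec.~\ref{sec:nodes} treats partitions of the nodes. The exact evidence is
derived in Sec.~\ref{sec:exact} and its zero is located in Sec.~\ref{sec:zero}.
Section~\ref{sec:kappa} gives the consequences for $r_\kappa$, and
Sec.~\ref{sec:conclusions} concludes.

% ======================================================================
\section{Model and detection rules}
\label{sec:model}
% ======================================================================

\subsection{Grown networks}

Fix integers $n_0$ and $1\le c_-\le c_+$. A simple graph with $n$ nodes and $m$
links is \emph{grown} if its nodes can be ordered so that, after a \emph{seed} of
$n_0$ nodes, each node has between $c_-$ and $c_+$ older neighbours. It is
\emph{$c$-grown} if $c_-=c_+=c$. Nothing is assumed about how the neighbours are
chosen, and the detection rule is not told the order. In a grown network, any set
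of $s$ nodes spans at most $c_+s+O(1)$ links, and the oldest $s$ nodes span at
least $c_-s-O(1)$.

A sequence of networks with $n\to\infty$ has \emph{degree law} $p$ if the
fraction of nodes of degree $k$ tends to $p_k$ for every $k$. The mean degree is
bounded, so every sequence of grown networks has a subsequence with a degree law.
Logarithms are natural, and $H_2$ is the binary entropy.

\subsection{Block model evidence}

Let $R$ be the evidence of a division into blocks divided by that of the
undivided network. As in Ref.~\cite{ring}, $P(\mathrm{split})=R/(1+R)$. We use
three rules.

\paragraph*{Plain rule.}
This is the rule of Ref.~\cite{ring}: a two-block Bernoulli SBM, with
$\mathrm{Beta}(\alpha,\alpha)$ priors on the three link probabilities and on the
label frequency, for a fixed $\alpha>0$.

\paragraph*{Overlapping rule.}
Condition on the degrees $k_v$, and regard the network as one of the $(2m-1)!!$
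matchings of its stubs, or link ends. Following Refs.~\cite{ball,peixoto15}, give
each \emph{stub} one of $B$ labels. The \emph{type} of a labelled matching
records two things. The first is the histogram of labelled degrees, that is, the
number of nodes with $k^1,\dots,k^B$ stubs of labels $1,\dots,B$, for each such
vector. The second is the number $m_{rs}$ of stubs of label $r$ matched to stubs
of label $s$. The model draws a type from a prior $\pi$, and then a labelled
matching uniformly from that type. Hence
\begin{equation}
R=\frac{\pi(\text{type})}{\pi_0\,\cN},
\label{eq:R}
\end{equation}
where $\pi_0$ is the prior weight of the one-label type and $\cN$ is the mean
number of labellings of the given type in a uniformly random matching.

We assume only that, for each fixed $B$, the types with at most $B$ labels have
weight $\e^{-o(n)}$, uniformly. Then $\log R=-\log\cN+o(n)$. For example, one may
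spread a weight $2^{-B}$ evenly over the types with $B$ labels, because there are
$\e^{o(n)}$ of them. To see this, fix $K$. The histogram of the nodes of degree
at most $K$ has polynomially many values. The other nodes have at most
$\prod_{k_v>K}(k_v+1)^B\le\exp[2mB\log(K+1)/K]$ choices of labelled degrees, and
$K$ is arbitrary.

\paragraph*{Degree-corrected rule.}
This is the same rule, restricted to types in which all stubs of a node $v$ carry
one label $b_v$. It includes Peixoto's microcanonical SBM with a flat prior on
the link counts and the histogram prior on the degrees~\cite{peixoto17}, in which
each type with boundedly many blocks has weight $\e^{-O(\sqrt n)}$.

Let $V_r=\sum_sm_{rs}$, and let $H(b|k)$ be the conditional entropy of the block
of a random node given its degree. At most $\e^{nH(b|k)}$ partitions have a given
histogram. For each of them,
$\prod_rV_r!/(\prod_{r<s}m_{rs}!\prod_rm_{rr}!!)$ matchings have the counts
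$m_{rs}$. For bounded $B$, Stirling's formula gives
\begin{equation}
\log R\ge mI-nH(b|k)-o(n),\qquad
I=\sum_{r,s}\frac{m_{rs}}{2m}\log\frac{2m\,m_{rs}}{V_rV_s}.
\label{eq:dc}
\end{equation}

We call a sequence of networks \emph{broken} by a rule if there are $B$ and
$\gamma>0$ such that every large enough member has a division with at most $B$
labels and $\log R\ge\gamma n$. Then $P(\mathrm{split})\to1$ exponentially fast.

% ======================================================================
\section{Partitions of the nodes}
\label{sec:nodes}
% ======================================================================

\subsection{The plain rule}

\begin{theorem}\label{thm:plain}
Let $c_-\ge2$ and $t=4\e^{-4}/c_+^2$. In every grown network, separating the
oldest $\lfloor tn\rfloor$ nodes from the others gives $\log R\ge tn-O(\log n)$
under the plain rule. The implied constant depends only on $n_0$, $c_+$ and
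$\alpha$.
\end{theorem}

\begin{proof}
By Stirling's formula, each Beta integral equals the corresponding maximum
likelihood up to a factor $n^{O(1)}$. The labels thus contribute $-nH_2(t)$ to
$\log R$. The links contribute $\binom n2$ times the mutual information between
the class of a random pair of nodes (old, young or mixed) and the presence of a
link on it.

Suppose that $m_1$ links join old nodes. Old pairs form a fraction $y\le t^2$ of
all pairs. Keeping only the linked pairs in the mutual information, and merging
the other two classes, bounds the link contribution below by
\[
m_1\log\frac{m_1}{my}+(m-m_1)\log\frac{m-m_1}{m(1-y)}
\ge m_1\log\frac{m_1}{\e\,mt^2}.
\]
The right side increases with $m_1$ for $m_1\ge mt^2$. Now use
$m_1\ge2tn-O(1)$, $m\le c_+n+O(1)$ and $H_2(t)\le t\log(\e/t)$ to obtain
\[
\log R\ge tn\Big[2\log\frac{2}{\e c_+t}-\log\frac{\e}{t}\Big]-O(\log n).
\]
The bracket equals $1$.
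\end{proof}

\subsection{The degree-corrected rule}

Old nodes may have large degrees, and degree correction can then explain their
density. The next theorem shows that this works only for a narrow range of degree
laws. Write $P_K=\sum_{k\ge K}p_k$.

\begin{theorem}\label{thm:dc}
Let $c_-\ge2$. A sequence of grown networks with degree law $p$ is broken by the
degree-corrected rule if any one of the following holds:
\[
\text{(a) } p_{c_-}>0;\qquad
\text{(b) } K^2P_K>4c_+^2\text{ for some }K;\qquad
\text{(c) } \sum_kk^2p_k<\infty .
\]
In particular, it is broken if $p_k=k^{-\tau+o(1)}$ with $\tau\ne3$.
\end{theorem}

\begin{proof}
Suppose that the sequence is not broken. By a diagonal argument, there is a
subsequence along which $m/n\to\bar c\in[2,c_+]$ and, for every $B$, the largest
$\log R$ with at most $B$ blocks is at most $o(n)$. We work along it.

Let $X$ be a union of degree classes. The bipartition defined by $X$ has
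$H(b|k)=0$, so Eq.~\eqref{eq:dc} forces $I\to0$. By Pinsker's inequality,
\begin{equation}
\frac{m_{XX}}{2m}-\Big(\frac{V_X}{2m}\Big)^2\to0 .
\label{eq:uncorr}
\end{equation}

(a) Let $X$ be the set of nodes of degree $c_-$. Outside the seed such a node has
no younger neighbour, so $m_{XX}=O(1)$. Equation~\eqref{eq:uncorr} gives
$p_{c_-}=0$.

(b) Let $X$ be the set of nodes of degree at least $K$. Then
$V_X/n\to v_K=2\bar c-\sum_{k<K}kp_k$, and $v_K\ge KP_K$. Since
$m_{XX}\le2c_+|X|+O(1)$, Eq.~\eqref{eq:uncorr} gives $v_K^2\le4c_+^2P_K$. Hence
$K^2P_K\le4c_+^2$ for all $K$. It also follows that $v_K\to0$, and therefore
\begin{equation}
v_K=\sum_{k\ge K}kp_k .
\label{eq:vK}
\end{equation}

(c) We first bound $I$. Let $\cS$ be a set of blocks, and put
$a_r=\sum_{s\in\cS}m_{rs}$ and $a=\sum_{r\in\cS}a_r$. With
$\mu_{rs}=V_rV_s/2m$, the quantity $2mI$ is the sum of the nonnegative terms
$m_{rs}\log(m_{rs}/\mu_{rs})-m_{rs}+\mu_{rs}$. Keep those with $r,s\in\cS$, drop
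their summand $\mu_{rs}$, and use
$\sum m_{rs}\log m_{rs}\ge\sum m_{rs}\log(a_ra_s/a)$. This gives
\begin{equation}
mI\ge\sum_{r\in\cS}a_r\log\frac{a_r}{V_r}+\frac a2\log\frac{2m}{\e a}.
\label{eq:Ibound}
\end{equation}

Assume $M_2=\sum_kk^2p_k<\infty$, and fix $\eta\in(0,1)$. Choose $K$ with
$\sum_{k>K}k^2p_k\le\eta^2$, and put $t=\eta^2/K^2$. The blocks are the set $X$
of all nodes of degree above $K$; for each $k\le K$, the set $S_k$ of nodes of
degree $k$ among the oldest $\lfloor tn\rfloor$; and the remainder. Let $\cS$
consist of $X$ and the $S_k$.

Divide all counts by $n$ and pass to a subsequence along which they converge. We
keep the same symbols for the limits, and write $s_k$ for the limit of $|S_k|/n$.
By Eq.~\eqref{eq:vK}, $V_X\le\eta\sqrt t$, so $X$ has density at most $t$. Every
old node outside the seed has at least two older neighbours. Consequently
\[
a_k\ge2s_k,\qquad \sum_ks_k\le t,\qquad 4t\le a\le4c_+t .
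\]
In particular $2\bar c/a\ge1/(c_+t)$, and Eq.~\eqref{eq:Ibound} becomes
\[
\liminf\frac{mI}n\ge\sum_ka_k\log\frac{a_k}{ks_k\sqrt t}
+a_X\log\frac{a_X}{\eta t}-2c_+t\log(\e c_+).
\]
Since $k\sqrt t\le\eta$, the $k$th term is at least
$s_k\log(1/k^2t)+(a_k-2s_k)\log(1/\eta)$. The term of $X$ is at least
$a_X\log(1/\eta)-t$. The coefficients of $\log(1/\eta)$ add up to
$a-2\sum_ks_k\ge2t$.

The limit of $H(b|k)$ is $\sum_{k\le K}p_kH_2(s_k/p_k)$, which is at most
$\sum_ks_k\log(\e p_k/s_k)$. The inequality $s\log(s/\e\mu)\ge-\mu$ gives
\[
\sum_ks_k\Big[\log\frac1{k^2t}-\log\frac{\e p_k}{s_k}\Big]\ge-M_2t .
\]
Altogether,
$\liminf n^{-1}\log R\ge t\,[2\log(1/\eta)-M_2-1-2c_+\log(\e c_+)]$. This is
positive for small $\eta$, a contradiction.
\end{proof}

% ======================================================================
\section{Exact evidence for overlapping blocks}
\label{sec:exact}
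% ======================================================================

From now on each node brings exactly $c\ge1$ links. Let $Y_j$ be the maximum of
$j$ independent uniform variables on $[0,1]$, with $Y_0=0$. For a law $p$ on
$\{c,c+1,\dots\}$ with finite mean, define
\begin{equation}
\Phi_c(p)=\sup_g\Big[-\sum_kp_k\log z_k(g)\Big],\qquad
z_k(g)=2^{-c}\binom kc\,\E\big[g(Y_{k-c})^c\big],
\label{eq:Phi}
\end{equation}
where $g$ runs over the bounded nonincreasing probability densities on $[0,1]$.

\begin{theorem}\label{thm:exact}
(i) Let a sequence of $c$-grown networks have degree law $p$, and let
$\gamma<\Phi_c(p)$. There is a $B$ such that every large enough member has a
labelling with at most $B$ labels and $\log R\ge\gamma n$ under the overlapping
rule.

(ii) Let $p$ have mean $2c$, with $\Phi_c(p)<\infty$. There are $c$-grown
networks with degree law $p$, whose seed is a $c$-clique, such that
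\[
\sum R\le\exp[n\Phi_c(p)+o(n)].
\]
The sum is over all labellings, with any number of labels. This holds for the
overlapping rule and for the degree-corrected rule.
\end{theorem}

We make two remarks on Eq.~\eqref{eq:Phi} before the proof. First, the supremum
can be restricted to densities with $g(1)>0$. Indeed, replace $g$ by
$(1-\eta)g+\eta$, let $\eta\to0$, and apply Fatou's lemma with the bound
$\log z_k\le c\log k+O(1)$.

Second, for such a $g$ put $G(y)=\int_0^yg$ and $\lambda(u)=-\log g(G^{-1}(u))$.
This is a bijection onto the bounded nondecreasing functions $\lambda$ with
$\int_0^1\e^\lambda=1$, and $\e^\lambda$ is the density of $G(Y_1)$. So if
$U_1,\dots,U_j$ are independent and uniform with maximum $T$, where $T=0$ for
$j=0$, then
\begin{equation}
\E\exp\Big[\sum_{h=1}^j\lambda(U_h)-c\lambda(T)\Big]=\E\big[g(Y_j)^c\big].
\label{eq:tilt}
\end{equation}

\subsection{The lower bound}

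The idea is to peel the network from its youngest nodes, and to label each link
by the time at which it is removed. The removal time of a node is then almost
determined by the labels that it receives, so it costs almost nothing to specify.

\paragraph*{Rounds and batches.}
On each link that is not inside the seed, call the stub at the younger end a
\emph{tail} and the other stub a \emph{head}. A node $v$ outside the seed has $c$
tails and $k_v-c$ heads. There are $m'=c(n-n_0)$ heads in all, including those of
the seed. Define the \emph{round} of a node outside the seed to be one more than
the largest round of its younger neighbours, or $1$ if it has none. Each node of
round $i+1$ receives a link from round $i$. Hence each round is at most $c$ times
as large as the preceding one.

Fix $g$ with $g(1)>0$, and fix $\epsilon\in(0,1/4)$. The intervals
$(\eta,2c\eta]$ with $\eta=\epsilon^2(2c)^{-l}$ and $0\le l<\lceil1/\epsilon\rceil$
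are disjoint. We can therefore choose one of these values of $\eta$ so that the
rounds with size in $(\eta n,2c\eta n]$ hold at most $\epsilon n$ nodes in total.

Call a round \emph{large} if it has more than $\eta n$ nodes, and make each large
round a batch by itself. Cut each maximal run of the other rounds into
\emph{merged} batches of consecutive rounds. Do this so that each has at most
$2\epsilon n$ nodes, and each except the last in its run has at least
$\epsilon n$. Number all batches $1,\dots,B_0$ in order. Then
$B_0\le2/\eta+1/\epsilon+1$, which is bounded in terms of $c$ and $\epsilon$.

Let $X$ be the union of the rounds that immediately follow a merged batch. A
large round of this kind has at most $c\eta n$ nodes, so these rounds hold at
most $\epsilon n$ nodes by the choice of $\eta$. There are at most $1/\epsilon$
other rounds of this kind, each with at most $\epsilon^2n$ nodes. Thus
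$|X|\le2\epsilon n$.

\paragraph*{The labelling.}
If the tail of a link belongs to a node of batch $i$, label the tail $i^-$ and
the head $i^+$. Give the label $0$ to the stubs of the links inside the seed.
This uses at most $2B_0+1$ labels. Let $s_i$ be the number of heads of index $i$,
which is $c$ times the size of batch $i$.

For a node $v$ outside the seed, let $\mu(v)$ be the largest index on its heads,
or $0$ if it has none. This is the batch containing the round before that of $v$.
Therefore
\begin{equation}
\text{batch of }v=
\begin{cases}
\mu(v)&\text{if batch $\mu(v)$ is merged and }v\notin X,\\
\mu(v)+1&\text{otherwise.}
\end{cases}
\label{eq:batch}
\end{equation}
Every labelling with the same histogram of labelled degrees obeys the same
relation between tail and head indices, with another set of $|X|$ nodes in place
of $X$.

\paragraph*{Counting labellings.}
A labelling with this histogram is specified by four choices:
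\begin{enumerate}
\item the $n_0$ nodes without tails and the stubs labelled $0$, in $n^{O(1)}$
ways;
\item the tails of the other nodes, in $\prod_v\binom{k_v}c$ ways;
\item the indices of the heads, in at most $Q\,m'!/\prod_is_i!$ ways;
\item the set that replaces $X$, in at most $\e^{nH_2(2\epsilon)}$ ways.
\end{enumerate}
Here and below, $v$ runs over the nodes with tails. Call an assignment of head
indices \emph{admissible} if it can be completed to a labelling with the given
histogram. The number $Q$ is the probability that a uniformly random assignment
with totals $s_i$ is admissible, maximised over the first two choices.

A random matching pairs the labels $i^-$ with the labels $i^+$, for all $i$, with
probability $O(1)\prod_is_i!/(2m-1)!!$. Since $m'!/(2m-1)!!=2^{-cn}n^{O(1)}$, we
obtain
\begin{equation}
\cN\le n^{O(1)}\,\e^{nH_2(2\epsilon)}\,Q\prod_v2^{-c}\binom{k_v}c .
\label{eq:Ncount}
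\end{equation}

\paragraph*{Bounding $Q$.}
Give each head $h$ an independent uniform time $U_h$. Assign it the index $i$ if
$u_{i-1}<U_h\le u_i$, where $u_i=(s_1+\dots+s_i)/m'$. The totals $(s_i)$ are the
most likely ones, so they occur with probability at least $(m'+1)^{-B_0}$. Given
these totals, the assignment is uniform.

Let $T_v$ be the largest time on the heads of $v$, or $0$ if there are none. For
an admissible assignment we claim that
\begin{equation}
c\,\#\{v:T_v\le u\}\ge\#\{h:U_h\le u\}-2c\epsilon n\qquad(0\le u\le1).
\label{eq:park}
\end{equation}
Let $u_{i-1}<u\le u_i$. At most $s_1+\dots+s_i$ heads have time at most $u$.
Every node with tail index below $i$ has $T_v\le u_{i-1}$, by
Eq.~\eqref{eq:batch}. If batch $i$ is a large round, the same is true of the
nodes with tail index $i$. If it is merged, then $s_i\le2c\epsilon n$. This proves
the claim.

Apply Eq.~\eqref{eq:park} to the initial intervals $\{u:\lambda(u)\le z\}$, and
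integrate over $z$ from $\lambda(0)$ to $\lambda(1)$. There are exactly $c$ times
as many heads as nodes $v$, so the result is
\[
\sum_h\lambda(U_h)-c\sum_v\lambda(T_v)\ge-2c\epsilon n\log\frac{g(0)}{g(1)} .
\]
By independence and Eq.~\eqref{eq:tilt}, the exponential of the left side has
mean $\prod_v\E[g(Y_{k_v-c})^c]$. The heads of the nodes without tails contribute
factors $1$. Markov's inequality now bounds $Q$, and Eq.~\eqref{eq:Ncount} gives
\[
\log\cN\le\sum_v\log z_{k_v}(g)
+n\Big[H_2(2\epsilon)+2c\epsilon\log\frac{g(0)}{g(1)}\Big]+O(\log n).
\]
We have $|\log z_k(g)|\le c\log k+O(1)$, and the mean degree is bounded. Hence
$n^{-1}\sum_v\log z_{k_v}(g)\to\sum_kp_k\log z_k(g)$. Choose $g$ with
$-\sum_kp_k\log z_k(g)>\gamma$, and then $\epsilon$ small enough. Since
$\log R=-\log\cN+o(n)$, this proves Theorem~\ref{thm:exact}(i). \qed

\subsection{Networks that attain the bound}

We construct a degree sequence close to $p$ for which a fraction
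$\exp[-n\Phi_c(p)-o(n)]$ of all matchings are simple and $c$-grown. Put
\[
J=\Phi_c(p)+\sum_kp_k\log\binom kc-c\log2
=\sup_g\Big[-\sum_kp_k\log\E\big[g(Y_{k-c})^c\big]\Big].
\]
Fix a small $\delta>0$, choose $L\ge c$ with $\sum_{k>L}kp_k\le\delta$, and let
$N=\lfloor(1-6\delta)n\rfloor$. For $c\le k\le L$ take $\lfloor p_kN\rfloor$
\emph{main} nodes with $c$ tails and $k-c$ heads. Because $p$ has mean $2c$, the
number $D$ of their heads satisfies $(c-\delta)N-O(1)\le D\le cN$.

\paragraph*{Ordering the heads.}
In an ordering of these $D$ heads, call a position a \emph{clash} if one of the
$c$ preceding heads belongs to the same node. Call the ordering \emph{good} if it
has at most $\delta N/c$ clashes and, for every $l\le D$,
\begin{equation}
\text{at least $(l-3\delta N)/c$ main nodes have all their heads among the first $l$.}
\label{eq:good}
\end{equation}
We show that a fraction at least $\e^{-NJ-o(N)}$ of the orderings are good.

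Order the heads by independent uniform times $U_h$. For an integer $M$, attach to
each main node the vector $\xi_v\in\mathbb R^M$ with coordinates
\[
\xi_v(i)=c\,\mathbf 1\{T_v\le i/M\}-\#\{\text{heads $h$ of }v:U_h\le i/M\}.
\]
Let $\Lambda_k(\theta)=\log\E\,\e^{\theta\cdot\xi}$ for a node of degree $k$, and
let $\Lambda=\sum_{k\le L}p_k\Lambda_k$. This function is finite and
differentiable. Let $\Lambda^*$ be its Legendre transform. The G\"artner--Ellis
theorem~\cite{dembo} states that $N^{-1}\sum_v\xi_v$ lies in a given open set $O$
with probability at least $\exp[-N\inf_O\Lambda^*-o(N)]$. Take
$O=(-2\delta,\infty)^M$. By Fenchel duality,
\[
\inf_O\Lambda^*\le\inf_{z\in[-\delta,\infty)^M}\Lambda^*(z)
=\sup_{\theta\ge0}\big[-\delta\|\theta\|_1-\Lambda(\theta)\big]
\le\sup_{\theta\ge0}\Big[-\sum_{k\ge c}p_k\Lambda_k(\theta)\Big].
\]
The last step uses $\Lambda_k(\theta)\le c\|\theta\|_1$ and
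$c\sum_{k>L}p_k\le\delta$.

Now $\theta\cdot\xi_v=\sum_h\lambda(U_h)-c\lambda(T_v)$, with the nondecreasing
function $\lambda(u)=-\sum_{i:\,u\le i/M}\theta_i$. Adding a constant to
$\lambda$ changes $\Lambda_k$ by that constant times $k-2c$, which has mean zero
under $p$. We may thus assume $\int\e^\lambda=1$. Equation~\eqref{eq:tilt} then
shows that $\inf_O\Lambda^*\le J$, for every $M$.

Two events must be removed. Some interval $((i-1)/M,i/M]$ holds more than
$\delta N$ heads with probability at most $M2^{cN}M^{-\delta N}$. For a large
fixed $M$ this is eventually below $\e^{-(J+1)N}$. Next, given the earlier
positions, position $l$ is a clash with probability at most $cL/(D-l+1)$. So $w$
or more clashes occur with probability at most $2^D(cL)^w/w!$, which is
superexponentially small for $w=\lceil\delta N/c\rceil$. Outside these two
events, $N^{-1}\sum_v\xi_v\in O$ implies that the ordering is good. This proves
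the claim.

\paragraph*{From orderings to networks.}
We complete the node set as follows.
\begin{itemize}
\item Add $s$ \emph{spacer} nodes with $c$ tails and one head, where
$\delta N\le s<\delta N+c$ and $c$ divides $D+s$.
\item Add a seed clique of $c$ nodes, each with $q=n-c-(D+s)/c$ heads. Here
$0<q=O(\delta n)$.
\item Fill up to $n$ nodes with \emph{buffer} nodes, which have $c$ tails and no
heads. There are at least $5\delta n-O(1)$ of them.
\end{itemize}
The degree histogram is within $O(\delta)$ of $p$ in total variation.

Take a good ordering. Insert $c$ spacer heads before each clash, and append the
unused spacer heads. The spacer heads can be placed in these positions in $s!$
ways. Then append the heads of the seed, cycling through its $c$ nodes, in one of
$(q!)^c$ ways. Cut the list into $n-c$ consecutive groups of $c$ heads. The heads
in a group belong to distinct nodes.

At step $i=1,\dots,n-c$, select the lowest-numbered node outside the seed that
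has not yet been selected and whose heads all lie in the first $i-1$ groups. Match
its tails, in order, to group $i$. Such a node exists. If $c(i-1)\le D+s$, then
by Eq.~\eqref{eq:good} at least $i-1-(s+3\delta N)/c$ main nodes have all their
heads in those groups, and the buffer nodes raise this number to at least $i$.
Later, every node outside the seed qualifies.

A selected node is linked to $c$ distinct nodes, each of which is selected later
or belongs to the seed. The network is therefore simple and $c$-grown, in the
reverse order of selection.

Different choices of tails and list give different matchings. Indeed, the
matching determines which stubs are tails: if two orientations have the same
out-degrees, then the links on which they differ contain a directed cycle, so two
such acyclic orientations coincide. The list is then recovered by repeating the
selection procedure.

\paragraph*{The evidence.}
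The fraction $f$ of matchings that are simple and $c$-grown thus satisfies
\[
f\ge\frac{D!\,s!\,(q!)^c}{(2m-1)!!}\;\e^{-NJ-o(n)}
\prod_{v\text{ main}}\binom{k_v}c .
\]
Since $D+s+cq=m-O(1)$ and $s,q=O(\delta n)$, the first factor is at least
$2^{-cn}\exp[-O(\delta\log(1/\delta))n]$. Also
$\sum_{k>L}p_k\log\binom kc\le c\delta$. Letting $\delta\to0$ slowly with $n$
gives degree sequences with law $p$ and $f\ge\exp[-n\Phi_c(p)-o(n)]$.

By Eq.~\eqref{eq:R}, the mean of $\sum R$ over all matchings is $1/\pi_0$, under
either rule. Its mean over the simple $c$-grown matchings is therefore at most
$1/(\pi_0f)$. By Markov's inequality, all but a fraction $1/n$ of them have
$\sum R\le n/(\pi_0f)$. This proves Theorem~\ref{thm:exact}(ii). \qed

% ======================================================================
\section{The exceptional degree law}
\label{sec:zero}
% ======================================================================

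\begin{theorem}\label{thm:zero}
Let $c\ge1$, and let $p$ be a law on $\{c,c+1,\dots\}$ with finite mean. Then
$\Phi_c(p)\ge0$, with equality if and only if $p$ is the law $p^*$ of
Eq.~\eqref{eq:pstar}.
\end{theorem}

The law $p^*$ has mean $2c$, by a telescoping sum. So
Theorem~\ref{thm:exact}(ii) applies to it.

\begin{proof}
For $k>c$, let $Z_k$ be the $(c+1)$th smallest of $k$ independent uniform
variables. Put $Z_c=1$, and let $Z$ be the mixture of the $Z_k$ with weights
$p_k$. Write $g(y)=2x\varphi(x)$ with $x=1-y$. Equation~\eqref{eq:Phi} becomes
\begin{equation}
z_k(g)=\E\big[\varphi(Z_k)^c\big].
\label{eq:zphi}
\end{equation}
The choice $\varphi=1$ shows that $\Phi_c(p)\ge0$.

\emph{The variable $Z$ has density $2x$ exactly when $p=p^*$.} This density
requires $p_c=0$ and, after division by $x^c$,
\[
\sum_{k>c}p_k\frac{k!}{c!\,(k-c-1)!}(1-x)^{k-c-1}=2x^{1-c}\qquad(0<x<1).
\]
Compare the coefficients of $(1-x)^{k-c-1}$. For $c\ge2$ the coefficient on the
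right is $2\binom{k-3}{c-2}$, and for $c=1$ the right side is the constant $2$.
In both cases the unique solution is $p^*$.

\emph{If $p\ne p^*$, then $\Phi_c(p)>0$.} A law on $[0,1]$ is determined by its
moments. So there is a polynomial $f$ with $\int_0^12xf(x)\,dx=0$ and
$\E f(Z)<0$. For small $\theta>0$, the function $\varphi=1+\theta f$ defines a
nonincreasing density $g$. By Eq.~\eqref{eq:zphi} and Jensen's inequality,
\[
\Phi_c(p)\ge-\log\E\big[\varphi(Z)^c\big]=-c\,\theta\,\E f(Z)+O(\theta^2)>0 .
\]

\emph{If $p=p^*$, then $\Phi_c(p)\le0$.} Take any $g$ with $g(1)>0$, and put
$\psi(x)=\lambda(1-x^2)+\log2x$. Substitute $U_h=1-x_h^2$ in
Eq.~\eqref{eq:tilt}, and write $j=k-c$ and $x_*=\min_hx_h$. Then
\[
z_k(g)=\int_{[0,1]^j}\binom kc x_*^c\,
\exp\Big[\sum_h\psi(x_h)-c\,\psi(x_*)\Big]dx .
\]
The weight $\binom kcx_*^c$ is the joint density of the $j$ largest of $k$
independent uniform variables, listed in random order. Under it, $x_*$ is
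distributed as $Z_k$. The points $x_h$ have intensity
$k\Pr[\mathrm{Bin}(k-1,x)\ge c]$. This intensity vanishes at $x=0$, and its
derivative is $c/x$ times the density of $Z_k$. Since $Z$ has density $2x$,
\begin{equation}
\sum_kp^*_k\,k\Pr[\mathrm{Bin}(k-1,x)\ge c]=2cx\qquad(0\le x\le1).
\label{eq:core}
\end{equation}
Jensen's inequality, applied to each $z_k$, now gives
\[
\sum_kp^*_k\log z_k(g)\ge\int_0^1\psi(x)\,2cx\,dx-c\int_0^1\psi(x)\,2x\,dx=0 .
\qedhere
\]
\end{proof}

Equation~\eqref{eq:core} is the core equation mentioned in the Introduction, and
it suggests why there is only one exception. To undo the growth, one repeatedly
removes a node with exactly $c$ remaining links. In a random matching, a large
supply of such nodes would contain linked pairs, which growth forbids. A supply
that runs out stops the process. The peeling must therefore be critical
throughout, and this determines the whole degree law.

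% ======================================================================
\section{The Ramsey community number}
\label{sec:kappa}
% ======================================================================

For a class of networks and a certainty $q<1$, let $r_\kappa$ be the least size
from which \emph{every} member has a division with $P(\mathrm{split})\ge q$. This
is a Ramsey statement in the classical sense, with no probability over networks.
It bounds the number defined in Ref.~\cite{vazquez25} for any random rule whose
output lies in the class, when detection means exact maximisation of the
posterior. By Theorem~\ref{thm:plain}, the class of all grown networks with given
$n_0$ and $2\le c_-\le c_+$ has finite $r_\kappa$ under the plain rule.

\begin{corollary}\label{cor:ramsey}
Fix $c\ge1$, $n_0$ and $\delta>0$. Consider the $c$-grown networks whose degree
histogram is at total variation distance at least $\delta$ from $p^*$. There are
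$B$ and $\gamma>0$ such that each of them, if large enough, has a labelling with
at most $B$ labels and $\log R\ge\gamma n$ under the overlapping rule. In
particular, this class has finite $r_\kappa$.
\end{corollary}

\begin{proof}
Otherwise there is a sequence in the class whose $i$th member has at least $i$
nodes and no labelling with at most $i$ labels and $\log R\ge n/i$. A subsequence
has a degree law $p\ne p^*$, of mean at most $2c$. This contradicts
Theorems~\ref{thm:exact}(i) and~\ref{thm:zero}.
\end{proof}

For the usual random rules, two blocks of nodes are enough.

\begin{corollary}\label{cor:random}
Consider a random rule that adds $c$ links with each node. Suppose that, when
there are $i$ nodes, each node of degree $c$ receives a link from the next node
with conditional probability at most $A/i$, for a constant $A\ge1$. Then there is
a $\gamma>0$ such that, with probability tending to one, separating the nodes of
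degree $c$ from the others gives $\log R\ge\gamma n$ under the degree-corrected
rule.
\end{corollary}

\begin{proof}
Let $N_i$ count the nodes of degree $c$ outside the seed at size $i$. Its
increments are bounded, and their conditional mean is at least $1-AN_i/i$. By
Azuma's inequality, with probability tending to one its martingale part changes
by at most $n^{2/3}$ on every interval. Let $i_0$ be the last size with
$N_i\ge i/2A$, or $n_0$ if there is none. After $i_0$ the drift is at least
$1/2$, so
\[
N_n\ge i_0/2A+(n-i_0)/2-o(n)\ge n/2A-o(n).
\]
The nodes of degree $c$ thus hold a fraction $\omega\ge1/4A-o(1)$ of the stubs,
and they span $O(1)$ links. Equation~\eqref{eq:dc} gives
\begin{equation}
\log R\ge cn\big[(1-2\omega)\log(1-2\omega)-2(1-\omega)\log(1-\omega)\big]-o(n).
\label{eq:leaf}
\end{equation}
The bracket is positive and increasing for $0<\omega\le1/2$.
\end{proof}

\paragraph*{Locality is not necessary.}
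The hypothesis of Corollary~\ref{cor:random} holds for the depth-one local search
of Ref.~\cite{vazquez25}, with $A=3$. It also holds for uniform attachment and
for the Barab\'asi--Albert rule. For the latter with $c=2$, the known value
$p_2=1/2$~\cite{dms} gives $\omega=1/4$, and Eq.~\eqref{eq:leaf} reads
$\log R\ge n\log(32/27)-o(n)$. At the level of the exact posterior, the negative
control of Ref.~\cite{vazquez25} therefore has the emergent-community property.

\paragraph*{The ring.}
The opened ring has $p_{2c}=1$. For $c=1$ this is $p^*$, so $\Phi_1=0$. For
$c\ge2$ take $g(y)=1/[\ell\max(y,\epsilon)]$ with $\ell=1+\log(1/\epsilon)$. Then
$\E[g(Y_c)^c]\le c\,\ell^{1-c}\to0$ as $\epsilon\to0$, so $\Phi_c=\infty$. The
contrast between $c=1$ and $c=2$ found in Ref.~\cite{ring} thus appears in
$\Phi_c$, which depends only on the degrees and on $c$.

Four limitations should be noted. (i)~The results concern the exact evidence, and
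do not say which division a heuristic optimiser will find. (ii)~Communities here
are the blocks of an SBM, and need not be assortative. Those used above reflect
age and degree. (iii)~At $p^*$ we have shown that the log-evidence can be at most
$o(n)$, not that $R<1$ for every division. Nor have we shown that $p^*$ is the
only exceptional law when blocks may not overlap. In that case
Theorem~\ref{thm:dc} gives necessary conditions. (iv)~Rules that delete links,
such as duplication with link splitting, are not covered.

% ======================================================================
\section{Conclusions}
\label{sec:conclusions}
% ======================================================================

We have bounded the evidence for communities over all histories of a network that
grows by adding nodes with boundedly many links. (1)~With at least two links per
node, the Bernoulli SBM splits every large network. (2)~Under the same condition,
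the degree-corrected SBM splits it unless its degree law has infinite variance, a
tail $P_K=O(K^{-2})$, and no mass at the smallest allowed degree. (3)~With
exactly $c$ links per node and overlapping blocks, the least log-evidence per
node at a degree law $p$ of mean $2c$ is $\Phi_c(p)$, which vanishes only at
$p^*$.

Within this class of networks, growth alone produces the communities that were
attributed to local rules. For $c\ge2$, a $c$-grown network can keep its
overlapping log-evidence sublinear only by adopting one particular scale-free
degree law.

\end{document}
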